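# Dimensional reduction at the strong-coupling fixed point of a generalized Gross–Witten–Wadia model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The Gross–Witten–Wadia model with a determinant insertion has an infrared fixed point at the coupling where its Wilson loop $W$ vanishes. We ask what becomes of this point when the same weight is put on the plaquettes of a $D$-dimensional $U(N)$ lattice. For every $D$ and sufficiently small Veneziano parameter $\tau$, we prove that at large $N$ the zero does not move. At that coupling the free energy per plaquette and all Wilson loops lying in a coordinate plane take their two-dimensional values, uniformly in the volume. Nearby, the free energies differ by $O(W^6\ln^2|W|)$. Adding a mass gives, for small $\tau$, an exactly located gap-opening transition in every dimension. For $D\ge5$ and large $\tau$ the reduction fails.

## 1 Introduction

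One-plaquette matrix models solve lattice gauge theory in two dimensions, where the plaquette variables are independent [1]. Russo [2], following [3], studied the weight

$$
w(U)=|\det(1-rU)|^{2\tau N}\,e^{Nb\,{\rm Tr}(U+U^\dagger)},\qquad b=1/\lambda, \tag{1.1}
$$

at $r=1$, where it is called model B. The massive case $r<1$ was analyzed in [4]. For every $\tau>0$, the $\beta$ function of model B has an infrared fixed point $\lambda^*(\tau)$. There the two factors in (1.1) balance and the Wilson loop $W$ vanishes. No symmetry is responsible for this, and the eigenvalue density has a gap.

It is natural to ask whether this point is an accident of two dimensions. For $D\ge3$ the Bianchi identities couple the plaquettes, and the matrix model is normally only the first term of a strong-coupling series. We show that for small $\tau$ the corrections to the large $N$ free energy, and to loops in a coordinate plane, vanish at $\lambda^*$.

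A formal argument suggests why. The corrections come from closed surfaces made of plaquettes [5]. A face winding $j$ times around a plaquette has $4j$ sides. By Euler's formula, a sphere whose vertices have degree at least three needs at least six faces with $j=1$, and each carries a factor $W$. This counting concerns Young diagrams of fixed size. The weight (1.1) involves diagrams with of order $N^2$ boxes, and at $r=1$ even the second-order term in $\tau$ diverges. We replace the counting by an inequality that holds for such diagrams.

The large $N$ limit in $D\ge3$ has been constructed rigorously at strong coupling for the Wilson action [6] and, recently, for the heat-kernel action [7]. These works treat smooth weights, and they describe the limit through loop equations or infinite series. Here the weight may vanish, the spectrum may have a gap, and the answer is in closed form. Explicit solutions are known on some small lattices [8]. The closest physical precedent is the strong-coupling phase of the adjoint action [9]. There $W=0$ by center symmetry, but the plaquette spectrum is uniform.

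Some ingredients have antecedents. We use the standard spin-foam form of the character expansion (see [5,7]). Bounds on character integrals by the topology of surfaces appear in [10]. Determinants of hook characters are used in [11] to bound characters of dimension up to $e^{cN^2}$. Sections 3.1 and 3.2 are close in method to that work, although we need a different estimate.

Section 2 defines the models and states the results. Section 3 contains the estimates on characters and their lattice integrals. Section 4 derives the free energy and the Wilson loops. Section 5 returns to the fixed point.

## 2 The matrix model and the lattice model

### 2.1 Eigenvalue distribution

Throughout, $\tau\ge0$, $0\le r\le1$, $b$ is real and ${\rm tr}={\rm Tr}/N$. For a measure $\rho$ on the circle with moments $\hat\rho_j$, put $\|\rho\|^2=\sum_{j\ge1}|\hat\rho_j|^2/j$. The eigenvalue distribution of a Haar unitary satisfies a large deviation principle with speed $N^2$ and rate $\|\rho\|^2$ [12]. The large $N$ action of (1.1) is therefore

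$$
S(\rho)=\|\rho\|^2-\int\big(2b\cos\alpha+\tau\ln|1-re^{i\alpha}|^2\big)\,d\rho(\alpha).
$$

It has a unique minimizer $\mu$ among probability measures. The moments $W_j$ of $\mu$ are real, and $W=W_1$. Since $S$ is $\|\rho\|^2$ plus a linear term,

$$
S(\rho)-S(\mu)\ge\|\rho-\mu\|^2. \tag{2.1}
$$

In particular $W$ is continuous in $b$. For $|b|\le\frac12$, comparing $S(\mu)$ with the action of the density $(1+2b\cos\alpha)/2\pi$ gives

$$
(W-b)^2+\sum_{j\ge2}W_j^2/j\le\tau(\ln4+2|b|)\le3\tau . \tag{2.2}
$$

We write $z=\int w\,dU$ and $\mathcal F_1=-S(\mu)$. For $r<1$, Varadhan's lemma gives $N^{-2}\ln z\to\mathcal F_1$.

### 2.2 The lattice model

Fix $D\ge2$ and let $q=4(D-1)$. A *complex* $K$ will mean a finite graph together with $P\ge1$ cycles of length four, called plaquettes, such that two plaquettes share at most one link and each link lies in at most $q$ plaquettes. With a Haar variable on each link, define

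$$
Z_K=\int\prod_p\frac{w(U_p)}{z}\,\prod_e dU_e .
$$

The torus $(\mathbb Z/L\mathbb Z)^D$ with $L\ge4$ is a complex. On it we write $\langle\cdot\rangle$ for expectations and

$$
\mathcal F_{N,L}=\frac1{N^2P}\ln\int\prod_pw(U_p)\prod_e dU_e .
$$

The singularity at $r=1$ can be removed as follows. For $0<\eta\le\frac12$, let a prime denote the couplings $(b',r')=(1-\eta)(b,r)$. Multiply each link by an independent phase distributed by the Poisson kernel of radius $(1-\eta)^{1/4}$. The average of $\ln w(U_p)$ over the phases is $\ln w'(U_p)$, so Jensen's inequality gives $\int\prod w\ge\int\prod w'$.

In the other direction, $|1-r'e^{i\alpha}|^2\ge(1-\eta)|1-re^{i\alpha}|^2$. Hence $w\le e^{C\eta N^2}w'$ and $S'\le S+C\eta$ for bounded $b$ and $\tau$. Convolving $\mu'$ with the Poisson kernel of radius $1-\eta$ shows that $S(\mu)\le S'(\mu')$. Together with (2.1), these facts give

$$
|\ln Z_K-\ln Z'_K|\le C\eta N^2P,\qquad (W-W')^2\le C\eta . \tag{2.3}
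$$

They also show that $N^{-2}\ln z\to\mathcal F_1$ at $r=1$. The potential is lower semicontinuous, so the large deviation upper bound with rate $S-S(\mu)$ holds for all $r\le1$. By (2.1), for any $\delta>0$,

$$
\int\frac wz\,e^{N^2\mathcal D_\mu}\,dU\le e^{o(N^2)},\qquad
\mathcal D_\mu(U)=\sum_{j\ge1}\frac{e^{-\delta j}}j\,|{\rm tr}\,U^j-W_j|^2 . \tag{2.4}
$$

For Haar measure all $W_j$ vanish, and we write $\mathcal D_0$.

### 2.3 Results

Put $\Theta=W^6\ln^2|W|$, with $\Theta=0$ if $W=0$. The symbol $o(\cdot)$ refers to $N\to\infty$ at fixed couplings. It is always uniform in the lattice.

**Theorem 1.** *For every $D\ge2$ there are $\epsilon_0,C>0$ such that, for $0\le\tau\le\epsilon_0$, $|b|\le\epsilon_0$ and $0\le r\le1$,*

$$
-C\Theta-o(1)\le\mathcal F_{N,L}-\mathcal F_1\le CW^6+o(1).
$$

*The same bounds hold for $(N^2P)^{-1}\ln Z_K$ on every complex $K$.*

**Theorem 2.** *In the same range of couplings, for every $j\ge1$,*

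$$
\big\langle|{\rm tr}\,U_p^j-W_j|^2\big\rangle\le C_j\Theta+o(1).
$$

*Suppose in addition that $W=0$. Let $\gamma$ be a loop in an $\ell\times\ell$ square of a coordinate plane. Then ${\rm tr}\,U_\gamma$ converges in probability to its large $N$ value in the two-dimensional theory, uniformly in $L\ge\ell+3$. If $\gamma$ is a rectangle of area at least two, then ${\rm tr}\,U_\gamma^j\to0$ for all $j\ne0$.*

**Theorem 3.** *Let $D\ge5$, $r=1$, $\lambda=\lambda^*(\tau)$, and let $L$ be a multiple of four. If $\tau$ is large enough, then $\liminf_N\mathcal F_{N,L}>\mathcal F_1$.*

The order $W^6$ is that of the elementary cube in the strong-coupling series [5]. We do not optimize $\epsilon_0$, and we do not compute loops that leave a plane.

## 3 The character expansion

In this section $C$ and $O(\cdot)$ depend only on $q$. We fix a small $\delta\le1/10$, put $T=\delta N$ and take $N$ large.

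### 3.1 The size of a representation

Call an irreducible representation $R$ of $U(N)$ *narrow* if its highest weight satisfies $\kappa_1-\kappa_N\le\delta^3N$. Subtract from all $\kappa_i$ an integer median, choosing the one nearest to zero. This changes neither the dimension $d_R$ nor $|\chi_R|$.

The positive and negative entries now form two Young diagrams $\kappa^+$ and $\kappa^-$, which are exchanged by $R\to R^*$. Their columns have length at most $N/2$. Let $n$ be their total number of boxes and $k\le\delta^3N$ their total number of diagonal boxes. The content of a box (column minus row) is denoted by $c$.

A diagonal box with arm $a$ and leg $l$ defines two *lengths*, $u=a+1$ and $u=l+1$. Each value of $u$ occurs at most four times. Summing over the $2k$ lengths, define

$$
E=\sum_u\min(u,T),\qquad F=\sum_{u<T}u\ln\frac Tu,\qquad \hat E=E+N\ln N .
$$

Both $E$ and $F$ are invariant under $R\to R^*$. Let $k_*$ be the number of lengths $u\ge T$. These are all legs, so $k_*\le k$, and clearly $k_*\le E/T$. The arms of one diagram are distinct. It follows that

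$$
k^2\le4E,\qquad E\le2\delta^2T^2,\qquad n\le E/\delta,\qquad kk_*\ln(1/\delta)\le E. \tag{3.1}
$$

Every error below will be $O(\hat E)$. Such errors are absorbed by the second term in the bound

$$
\ln d_R\ge F+E\ln(1/\delta)-C\hat E, \tag{3.2}
$$

which we now prove.

First we separate the two diagrams. In Weyl's formula, a pair $i<j$ contributes $1+x+y$ to $d_R$ and $(1+x)(1+y)$ to $d_{\kappa^+}d_{\kappa^-}$. Both $x$ and $y$ are nonzero only if $i\le\lceil N/2\rceil<j$. In that case $x=\kappa_i^+/(j-i)$ and $y\le\delta^3N/(j-i)$, and the logarithm of the ratio is at most $x\min(1,y)$. After summing over $j$, the coefficient of $\kappa^+_i$ increases with $i$, while $\kappa_i^+$ decreases. At most $s$ of these pairs have $j-i=s$. Chebyshev's sum inequality therefore gives

$$
\ln\frac{d_{\kappa^+}d_{\kappa^-}}{d_R}\le\frac{2n}N\sum_{s=1}^N\min\Big(1,\frac{\delta^3N}s\Big)\le2n\delta^3\Big(1+3\ln\frac1\delta\Big)\le E .
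$$

For one diagram with $k_0$ diagonal boxes, the hook-content formula in Frobenius coordinates [13] reads

$$
d=\prod_{\square}\frac{N+c}{\max(|c|,1)}\cdot\frac{\prod_{i<j}(a_i-a_j)(l_i-l_j)}{\prod_{i,j}(a_i+l_j+1)} .
$$

The numerator of the last fraction is at least $(\prod_{j<k_0}j!)^2\ge(k_0/C)^{k_0^2}$. In the denominator, cut each long length $l_j+1$ down to $T$, at a total cost $\delta^{-kk_*}$. By the arithmetic–geometric mean inequality, what remains is at most $(E/k_0)^{k_0^2}$. Since $k_0^2\ln(E/k_0^2)\le E$, the fraction is at least $e^{-CE}$.

In the product over boxes every factor is at least one. If $|c|+1\le T$, the factor is at least $\frac1{2\delta}\frac T{|c|+1}$. Now use

$$
\sum_{j=1}^u\ln_+\frac Tj=u\ln_+\frac Tu+O(\min(u,T))
$$

along each arm and leg. The diagonal boxes are counted twice, which costs $O(N\ln N)$. This proves (3.2).

### 3.2 Character coefficients

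We claim that, for narrow $R$,

$$
\ln\|\chi_R\|_{L^q(dU)}\le CE+o(N^2). \tag{3.3}
$$

Moreover, if $\tau$ and $|b|$ are small enough in terms of $\delta$,

$$
\ln\int\frac wz\,|\chi_R|\,dU\le\frac23F+CE+4\delta^{-4}W^6N^2+o(N^2). \tag{3.4}
$$

Both estimates are uniform in $R$.

In Weyl's character formula, the exponents $\kappa_i+N-i$ are obtained from $\{0,\dots,N-1\}$ by moving $k$ points. The new exponents are $N+a$ for the arms of $\kappa^+$ and $-1-a$ for those of $\kappa^-$. The holes are at $N-1-l$ for the legs of $\kappa^+$ and at $l$ for those of $\kappa^-$. Reduce each new monomial modulo the characteristic polynomial of $U$. Then $\pm\chi_R(U)$ is the $k\times k$ determinant of the coefficients at the holes.

By Cramer's rule, the entry for the exponent $N+a$ and a hole at $N-1-l$ is, up to sign, the hook character

$$
s_{(a|l)}=\sum_{j=0}^l(-1)^jh_{a+1+j}\,e_{l-j}=\sum_{j=0}^a(-1)^jh_{a-j}\,e_{l+1+j}. \tag{3.5}
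$$

Here $h_j$ and $e_j$ are the complete and elementary symmetric functions of $U$. Cauchy's estimate for $\det(1-xU)^{\pm1}$ gives, for $0<x<1$,

$$
|h_j|,\ |e_j|,\ |e_{N-j}|\le x^{-j}M(x),\qquad \ln M(x)=\sum_{j\ge1}|{\rm Tr}\,U^j|\,\frac{x^j}j .
$$

Assign a radius $x_u$ to each length. The entry with arm length $u$ and leg length $v$ is at most $Nx_u^{-u}x_v^{-v}M(x_u)M(x_v)$ in modulus. To see this for a leg of $\kappa^+$, use the first sum in (3.5) if $x_u\ge x_v$ and the second otherwise. For a leg of $\kappa^-$, use the second sum and the bound on $e_{N-j}$. The arms of $\kappa^-$ follow by $U\to U^{-1}$. Expanding the determinant,

$$
\ln|\chi_R(U)|\le\sum_u\Big(u\ln\frac1{x_u}+\ln M(x_u)\Big)+2N\ln N .
$$

Choose $x_u=e^{-\delta}$ for $u\ge T$, so that $u\ln(1/x_u)\le T$. Choose $x_u\le\frac12$ for the other lengths. Then $\xi_j=\sum_ux_u^j\le2k\,2^{-j}+k_*e^{-\delta j}$, and by (3.1)

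$$
N\sum_j|{\rm tr}\,U^j-W_j|\frac{\xi_j}j\le\frac{N^2}q\mathcal D_\mu+\frac q4\sum_j\frac{e^{\delta j}\xi_j^2}j\le\frac{N^2}q\mathcal D_\mu+CE .
$$

We arrive at

$$
\ln|\chi_R(U)|\le\sum_{u<T}u\ln\frac1{x_u}+N\sum_u\sum_{j\ge1}\frac{|W_j|\,x_u^j}j+\frac{N^2}q\mathcal D_\mu(U)+C\hat E . \tag{3.6}
$$

For (3.3), take $W_j=0$ and $x_u=\frac12$ for $u<T$, and apply (2.4).

For (3.4), take $x_u=\frac12(u/T)^{2/3}$ for $u<T$. The first sum in (3.6) is then at most $\frac23F+E$. By (2.2) and Cauchy–Schwarz, for small $\tau$ and $|b|$ we have $y:=|W|/\delta\le1$ and $\sum_{j\ge2}|W_j|x^j/j\le\delta x^2$ for $x\le e^{-\delta}$. The terms with $j\ge2$ thus contribute at most $\sum_uTx_u^2\le E$.

The term $j=1$ equals $Tyx_u$. If $u\ge y^3T$, this is at most $\min(u,T)$. There are at most $4y^3T$ remaining lengths, and each contributes at most $y^3T$. Their total is at most $4y^6T^2=4\delta^{-4}W^6N^2$. Applying (2.4) gives (3.4).

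### 3.3 A probe quark

Next we express $F$ through the color interaction of $R$ with one quark. Let $t^a$ be an orthonormal basis of the traceless Hermitian matrices, represented in $R$ by $J^a$. Let $m_R$ be the normalized eigenvalue distribution of $\sum_at^a\otimes J^a$. Define

$$
\phi(x)=\tfrac12\ln(1+T^2/x^2),\qquad\omega(x)=\min(x^2,T|x|),
$$

$$
\Phi(R)=\int x^2\phi\,dm_R,\qquad\Omega(R)=\int\omega\,dm_R .
$$

We show that, for narrow $R$,

$$
\Phi(R)+\Phi(R^*)=F+O(\hat E),\qquad\Omega(R)=O(E). \tag{3.7}
$$

We may assume $E>0$. Up to a common shift of size at most $n/N\le E/T$, the eigenvalues are $x_i=\kappa_i+1-i$, with weights $d_{\kappa+e_i}/(Nd_\kappa)$. The functions $x^2\phi$ and $\omega$ are $2T$-Lipschitz, so we may drop the shift. The mean of $m_R$ is then $O(E/T)$.

Let $G(\zeta)=\int(\zeta-x)^{-1}dm_R$. Comparing residues with Weyl's formula gives the Perelomov–Popov identity [14],

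$$
1+NG(\zeta)=\prod_i\frac{\zeta-x_i+1}{\zeta-x_i}=\frac{\zeta+N}\zeta\,e^{A(\zeta)} .
$$

Adding the boxes one at a time, we find

$$
A(\zeta)=-\sum_{\square\in\kappa^+}\ln\Big(1-\frac1{(\zeta-c)^2}\Big)+\sum_{\square\in\kappa^-}\ln\Big(1-\frac1{(\zeta+N+c)^2}\Big).
$$

At $\zeta=it$ the identity becomes

$$
\int\frac{x^2+itx}{x^2+t^2}\,dm_R=-\Big(1+\frac{it}N\Big)\big(e^{A(it)}-1\big). \tag{3.8}
$$

Let $t_0=2\sqrt E$ and $t_0\le t\le T$. Summing along arms and legs gives $\sum_\square(t^2+c^2)^{-1}\le CE/t^2$. The boxes of $\kappa^-$ contribute $O(n/N^2)=O(E/(TN))$ to $A$. Hence $|A(it)|\le CE/t^2\le C$, and expanding (3.8) gives

$$
\int\frac{x^2}{x^2+t^2}\,dm_R=\sum_{\square\in\kappa^+}\frac{t^2-c^2}{(t^2+c^2)^2}+O\Big(\frac{E^2}{t^4}+\frac E{tN}\Big).
$$

The integral of the left side against $t\,dt$ over $[0,T]$ is $\Phi(R)$. The range $t<t_0$ and the error term each contribute $O(E)$. The main term has the primitive $\frac12\ln(t^2+c^2)-t^2/(t^2+c^2)$, whose second part sums to $O(E)$. Therefore

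$$
\Phi(R)=\sum_{\square\in\kappa^+}\frac12\ln\frac{T^2+c^2}{t_0^2+c^2}+O(E).
$$

An arm or leg of length $u$ contributes $u\ln_+(T/u)+O(\min(u,T)+t_0+\ln N)$, and $kt_0\le4E$. Adding the same formula for $R^*$ gives the first part of (3.7).

For the second part, note that all $x_i\le T/2$. On that half-line,

$$
\omega(x)\le\frac{3Tx^2(T-x)}{x^2+T^2}=3T^2\,\frac{x^2+Tx}{x^2+T^2}-3Tx .
$$

The right side integrates to $O(E)$, by (3.8) at $t=T$ and the bound on the mean.

### 3.4 One link

Let $R_1,\dots,R_m$, with $m\le q$, be irreducible representations such that all components of all partial products $V_S=\bigotimes_{i\in S}R_i$ are narrow. Let $\varrho$ be a density matrix supported on the invariant vectors of the full product. It assigns a probability to each isotypic component of $V_S$. We write $[\,\cdot\,]_S$ for the resulting average over irreducible representations.

Choose $S$ at random by ordering $1,\dots,m$ and one extra marker uniformly, and keeping the indices that precede the marker. Every subset has probability at least $1/(q+1)!$. For $i\ne j$, the event $\{i\in S,\ j\notin S\}$ has probability $\frac16$. Our main estimate is

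$$
\mathbb E_S[\ln d]_S\ge\sum_i\Big(\frac16F(R_i)+\Lambda E(R_i)\Big)-CN\ln N,\qquad\Lambda=\frac{\ln(1/\delta)}{(q+1)!}-C, \tag{3.9}
$$

where $\delta$ is small enough that $\Lambda>0$.

To prove it, adjoin a quark and an antiquark in their singlet state. Let $(\!(\cdot)\!)$ denote expectation in the product of this state with $\varrho$. Couple the quark to the $i$-th factor by $X_i=\sum_at^aJ_i^a$, and the antiquark by $Y_i=\sum_a\bar t^aJ^a_i$, where $\bar t=-t^{\rm T}$. Write $X_S=\sum_{i\in S}X_i$, and similarly $Y_S$. On the support of the state,

$$
X_S=-X_{S^c}=Y_{S^c}, \tag{3.10}
$$

because both the link and the added pair are singlets. By Schur's lemma, $X_S$ has distribution $[m_R]_S$ and $Y_j$ has distribution $m_{R_j^*}$.

If $j\notin S$, the operators $X_S$ and $Y_j$ act on different tensor factors. They commute and have a joint distribution. The function $g(x)=x\phi(x)$ satisfies

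$$
|g(x)y-xg(y)|\le\omega(x)+\omega(y). \tag{3.11}
$$

Indeed, for $0<|x|\le|y|$ one has $0\le\phi(x)-\phi(y)\le\min(|y|,T)/|x|$. This is an elementary relative of the commutator estimates of Rochberg and Weiss [15].

Put $\mathcal E=\sum_S[E]_S+N\ln N$. Using (3.10), then (3.11) and (3.7), and finally the additivity of $X_S$, we obtain

$$
[\Phi]_S=(\!(g(X_S)X_S)\!)=\sum_{j\notin S}(\!(g(X_S)Y_j)\!)=\sum_{i\in S,\,j\notin S}(\!(X_i\,g(Y_j))\!)+O(\mathcal E).
$$

The summands on the right do not depend on $S$. Averaging over $S$, and comparing with the same formula for $S=\{i\}$, gives

$$
\mathbb E_S[\Phi]_S=\frac16\sum_i\Phi(R_i)+O(\mathcal E).
$$

Exchanging the quark and the antiquark gives the same relation for $\Phi(R^*)$. By (3.7) it therefore holds for $F$. Inserting it in (3.2),

$$
\mathbb E_S[\ln d]_S\ge\frac16\sum_iF(R_i)+\Lambda\sum_S[E]_S-CN\ln N .
$$

Keeping only the one-element sets in the last sum proves (3.9).

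### 3.5 The whole lattice

Assign to each plaquette of a complex a representation $R_p$ whose highest weight has entries of modulus at most $\delta^3N/(2q)$. The hypothesis of section 3.4 then holds at every link. Write $E_p=E(R_p)$ and $F_p=F(R_p)$. We show that the amplitude $I=\int\prod_p\chi_{R_p}(U_p)\prod_edU_e$ satisfies

$$
\ln|I|\le-\sum_p\Big(\frac23F_p+(4\Lambda-C)E_p\Big)+o(N^2)P. \tag{3.12}
$$

The coefficient $\frac23$ is the one found on a single cube, where $I=d_R^{-4}$ for six faces.

Integration over a link gives the projector onto invariant vectors. We give one copy of this projector to each half of the link, and call its range $\mathcal H_y$ for the half-link $y$. At a vertex $v$, each plaquette corner joins two half-links by a Kronecker delta. Projecting the product of these deltas gives a vector $A_v\in\bigotimes_{y\ni v}\mathcal H_y$. The amplitude is the contraction of the $A_v$ along the links, so Cauchy–Schwarz gives $|I|\le\prod_v\|A_v\|$. We may assume that no $A_v$ vanishes.

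Order the half-links at $v$. Let $S_y$ be the set of plaquettes containing $y$ whose other half-link at $v$ precedes $y$. Choose an orthonormal basis of $\mathcal H_y$ in which each vector $\iota_y$ lies in a single isotypic component $R(\iota_y)$ of $V_{S_y}$.

Regard $\iota_y$ as an intertwiner from the factors in $S_y$ to the remaining ones. Its nonzero singular values have multiplicity at least $d_{R(\iota_y)}$, so its operator norm is at most $d_{R(\iota_y)}^{-1/2}$. A component $A_\iota$ of $A_v$ in the product basis is the composition of these operators, tensored with identities, in the chosen order. Hence

$$
|A_\iota|^2\prod_{y\ni v}d_{R(\iota_y)}\le1 .
$$

Take logarithms and average with the probabilities $|A_\iota|^2/\|A_v\|^2$. Their entropy is at most $\sum_y\ln\dim\mathcal H_y$, so

$$
\ln\|A_v\|^2\le\sum_{y\ni v}\Big(\ln\dim\mathcal H_y-[\ln d]_{S_y}\Big).
$$

The bracket refers to the reduced state of $A_v/\|A_v\|$ on $\mathcal H_y$, which does not depend on the order.

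Now average over all orders. Two plaquettes share at most one link, so the plaquettes at $y$ lead to distinct half-links. Thus $S_y$ has exactly the distribution used in (3.9). By Hölder's inequality and (3.3),

$$
\ln\dim\mathcal H_y\le\sum_{p\ni y}\ln\|\chi_{R_p}\|_{L^q}\le\sum_{p\ni y}\big(CE_p+o(N^2)\big).
$$

Each plaquette contains eight half-links, and $\frac12\cdot8\cdot\frac16=\frac23$. Summing over vertices proves (3.12).

## 4 Free energy and Wilson loops

The terms $\frac23F$ in (3.4) and (3.12) cancel. We fix $\delta$ so small that, when these bounds are added, the coefficient of $E_p$ is at most $-1$. We then choose $\epsilon_0\le\delta^3/(14q)$ so small that (3.4) applies. From now on constants may also depend on $\delta$, and hence only on $D$.

### 4.1 Upper bound

First let $r<1$. In (1.1), replace $\tau N$ by its integer part. Replace also the exponential by $|\det Q(U)|^2$, where $Q(x)$ is the Taylor polynomial of $e^{Nbx}$ of degree $\lceil5\epsilon_0N\rceil$. On the unit circle the relative error of $Q$ is at most $(e^3/32)^{\epsilon_0N}$. After normalization we obtain a probability density

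$$
f=\frac wz\,e^{O(N)}=\sum_Rc_R\,\chi_R ,
$$

where the $O(N)$ may depend on $r$. Since $f$ has degree at most $7\epsilon_0N$ in each eigenvalue, only weights with $|\kappa_i|\le7\epsilon_0N$ occur. There are at most $4^N$ of them.

Let $\Delta$ be the Laplacian in the $SU(N)$ directions, so that $\Delta\chi_R=-C_2(R)\chi_R$. Then

$$
0\le C_2(R)\le Nn+2\sum_\square c\le2NE/\delta .
$$

For complex $t$ define the entire function

$$
Z(t)=\int\prod_p\big(e^{t\Delta/N}f\big)(U_p)\prod_edU_e=\sum_{\{R_p\}}I\,\prod_pc_{R_p}\,e^{-tC_2(R_p)/N}.
$$

If ${\rm Re}\,t\ge-\delta/2$, each exponential has modulus at most $e^{E_p}$. Equations (3.4) and (3.12) then give

$$
\frac{\ln|Z(t)|}{N^2P}\le\varepsilon_N=CW^6+o(1),\qquad{\rm Re}\,t\ge-\delta/2 . \tag{4.1}
$$

At $t=0$ this is the upper bound of Theorem 1. The constant does not depend on $r$, so (2.3) with $\eta\to0$ extends it to $r=1$.

### 4.2 Lower bound

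The character expansion has terms of both signs, so the trivial representation alone gives no lower bound. We use analyticity in $t$ instead. By (4.1),

$$
v(t)=\varepsilon_N-\frac{\ln|Z(t)|}{N^2P}
$$

is nonnegative and superharmonic for ${\rm Re}\,t>-\delta/2$.

Assume first that $r\le1-\eta$, with $0<\eta\le\frac12$. Expand $\ln w$ in traces, and use $|\nabla{\rm Tr}\,U^j|\le j\sqrt N$ and $|\Delta{\rm Tr}\,U^j|\le2j^2N^2$. This gives

$$
|\nabla w|\le\frac{N^{3/2}}\eta\,w,\qquad|\Delta w|\le\frac{CN^3}{\eta^2}\,w .
$$

The second bound implies $e^{t\Delta/N}w\le e^{CN^2t/\eta^2}w$ for $t\ge0$. With $J=[0,\eta^3]$, it follows that

$$
v(0)\le\min_Jv+C\eta+o(1). \tag{4.2}
$$

For large $t$ we use that $SU(N)$ has Ricci curvature $N/2$ and diameter $O(\sqrt N)$. The Bakry–Émery estimate [16] states that $|\nabla e^{t\Delta/N}w|\le e^{-t/2}e^{t\Delta/N}|\nabla w|$. Hence $\ln e^{t\Delta/N}w$ oscillates by at most $CN^2e^{-t/2}/\eta$ on $SU(N)$. Every unitary matrix differs from an element of $SU(N)$ by a phase of angle at most $\pi/N$, and this changes the logarithm by $O(N/\eta)$. Since $e^{t\Delta/N}f$ has mean one, we obtain a pointwise lower bound on it, and therefore

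$$
v(t_1)\le\varepsilon_N+C\eta+o(1),\qquad t_1=4\ln(1/\eta). \tag{4.3}
$$

To connect (4.2) and (4.3), consider the Green potential

$$
\Gamma(t)=\eta^{-3}\int_J\ln\Big|\frac{t+s+\delta}{t-s}\Big|\,ds .
$$

It is continuous, and it is harmonic in the half-plane outside $J$. It vanishes on the boundary line and at infinity, and on $J$ it is at most $C\ln(1/\eta)$. The minimum principle gives

$$
v(t_1)\ge\frac{\Gamma(t_1)}{C\ln(1/\eta)}\,\min_Jv,\qquad\Gamma(t_1)\ge\ln\Big(1+\frac\delta{t_1}\Big).
$$

Combining these estimates,

$$
\frac{\ln Z_K}{N^2P}\ge-C(W^6+\eta)\ln^2\eta-o(1).
$$

For general $r\le1$, apply this to $(b',r')$. By (2.3), $W'^6\le C(W^6+\eta^3)$, and the same bound holds at $(b,r)$. Finally take $\eta=W^6$, or let $\eta\to0$ if $W=0$. This completes the proof of Theorem 1.

### 4.3 Wilson loops

Let $B$ be an $\ell\times\ell$ square in a coordinate plane of the torus. Translate it by multiples of $\ell+2$ in all directions, obtaining $M=\lfloor L/(\ell+2)\rfloor^D$ disjoint copies. Let $K_0$ be their union. A plaquette outside $K_0$ has at most one link in $K_0$. Two copies of the torus $K$, glued along $K_0$, therefore form a complex $K_2$. This is the reason for the choice $q=4(D-1)$.

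Let $\mathbb P$ be the distribution of the links of $K_0$ in the theory on $K$. Let $\mathbb Q$ be their distribution in the theory on $K_0$ alone. It is a product of $M$ two-dimensional measures, and $Z_{K_0}=1$. Integrating separately over the two sheets of $K_2$ gives

$$
\int\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2d\mathbb Q=\frac{Z_{K_2}}{Z_K^2}.
$$

By Jensen's inequality, the relative entropy $H(\mathbb P|\mathbb Q)$ is at most the logarithm of this ratio, which Theorem 1 controls. Entropy relative to a product measure is superadditive, and the $M$ squares have the same marginal by translation invariance. Since $P/M\le C_\ell$,

$$
H(\mathbb P_B|\mathbb Q_B)\le\big(C_\ell\,\Theta+o(1)\big)N^2 . \tag{4.4}
$$

We combine this with the entropy inequality

$$
\langle O\rangle\le H(\mathbb P_B|\mathbb Q_B)+\ln\int e^O\,d\mathbb Q_B. \tag{4.5}
$$

Taking $\ell=1$ and $O=N^2\mathcal D_\mu(U_p)$, and using (2.4), proves the first statement of Theorem 2.

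Now let $W=0$. Under $\mathbb Q_B$, in axial gauge, $U_\gamma$ is a word in independent plaquette matrices of density $w/z$. Their spectra lie in any given neighborhood of $\mu$, except with probability $e^{-cN^2}$ for some $c>0$. Their eigenvectors are independent and Haar distributed.

Given the spectra, we use two standard facts [17]. By Voiculescu's theorem, the mean of ${\rm tr}\,U_\gamma$ approaches its value for free unitaries with those spectra. By concentration of Haar measure, a fixed deviation from the mean has probability at most $e^{-cN^2}$.

Hence the event $\mathcal A$ that ${\rm tr}\,U_\gamma$ differs by a fixed amount from its two-dimensional limit has $\mathbb Q_B(\mathcal A)\le e^{-cN^2}$. Taking $O=cN^2\,1_{\mathcal A}$ in (4.5), and using (4.4) with $\Theta=0$, gives $\mathbb P_B(\mathcal A)=o(1)$.

For a rectangle of area at least two, the limit of $U_\gamma$ is a product of at least two free unitaries of trace $W=0$. By the definition of freeness, all its nonzero powers have zero trace. This completes the proof of Theorem 2.

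## 5 The fixed point

### Model B at small $\tau$

In the one-cut phase found in [2], the eigenvalues avoid the arc $|\sin(\alpha/2)|<s$, where $s=\sqrt{1-m}$ in the notation of that paper. The solution satisfies

$$
1=-2b(1-s^2)+\tau\,\frac{1-s}s,\qquad W=b(1-s^4)-\tau(1-s),\qquad\frac{dW}{db}=(1-s^2)^2 .
$$

Setting $W=0$ gives the line of fixed points

$$
\tau=\frac{s(1+s^2)}{(1-s)^3},\qquad\lambda^*=\frac{(1+s)(1-s)^3}s . \tag{5.1}
$$

For small $s$, Theorems 1 and 2 apply on this line. The limiting plaquette spectrum of the $D$-dimensional theory is exactly the gapped density of [2], while every larger rectangle has a uniform spectrum. In particular, every rectangular Wilson loop vanishes. In this sense the large $N$ string tension is infinite at the same coupling in every dimension.

For $\lambda$ near $\lambda^*$, any large $N$ limit point $W^{(D)}$ of $\langle{\rm tr}\,U_p\rangle$ obeys

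$$
W^{(D)}=W+O\big(|W|^3\ln(1/|W|)\big).
$$

The zero is thus isolated, and its slope is independent of $D$. If a running coupling near $\lambda^*$ is defined from the plaquette by $W^{(D)}=e^{-a^2\sigma}$, as in [1,2], then

$$
\frac1{\lambda(a)}-\frac1{\lambda^*}\sim\frac{e^{-a^2\sigma}}{(1-s^2)^2},\qquad a\to\infty .
$$

### The massive model at small $\tau$

Let $0<3\tau<\epsilon_0^2$. By (2.2) and continuity, for every $r<1$ there is a coupling $|b|<\epsilon_0$ at which $W=0$. There $\mu$ minimizes $\sum_{j\ge2}|\hat\rho_j+\tau r^j|^2/j$ among probability measures with $\hat\rho_1=0$. Theorem 1 gives

$$
\lim_{N\to\infty}\mathcal F_{N,L}=-\tau^2\big(\ln(1-r^2)+r^2\big)-\sum_{j\ge2}\frac{(W_j+\tau r^j)^2}j . \tag{5.2}
$$

The last sum vanishes exactly when

$$
\rho(\alpha)=\frac1{2\pi}\Big(1-2\tau\sum_{j\ge2}r^j\cos j\alpha\Big)
$$

is nonnegative, that is, when

$$
2\tau r^2\le1-r . \tag{5.3}
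$$

In this range $\rho$ is the plaquette density. Beyond it $\mu$ has a gap, because full support would force $\mu=\rho$ through the saddle-point equation.

Thus, along $W=0$, the $D$-dimensional plaquette spectrum opens a gap exactly where (5.3) is saturated. The free energy (5.2) is not analytic in $r$ there, since its last term vanishes on one side only. The location agrees with the one-plaquette critical surface of [4] and receives no correction in any dimension.

### Model B at large $\tau$

It remains to prove Theorem 3. For $\tau>1+\sqrt2$ the fixed point lies at $b=(1+2\tau)/4$ [2]. In terms of $c_i=\cos\alpha_i$,

$$
\ln w=N\sum_i\Big(\tau\ln2+\tau\big(\ln(1-c_i)+c_i\big)+\frac{c_i}2\Big),\qquad\ln(1-c)+c\le-\frac{c^2}4 .
$$

If $\int\cos^2\alpha\,d\rho=y$, then $|\hat\rho_{2j}|\ge1-2j^2y$. Hence $\|\rho\|^2\ge\frac12\ln j_0-2j_0^2y$ for every integer $j_0\ge1$. Choosing $j_0=\lfloor\sqrt{\tau/8}\rfloor$ gives

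$$
\mathcal F_1\le\tau\ln2-\tfrac14\ln\tau+C .
$$

On the torus, the configuration $U_j(x)=i^{\,x_1+\dots+x_{j-1}}$ has all plaquettes equal to $\pm i$. Use gauge invariance to fix the links of a spanning tree to these values. Restrict the other $2P/D+1$ links to operator distance $\tau^{-1/2}$ from theirs. Each such ball has Haar measure at least $(C\sqrt\tau)^{-N^2}$ [18], and on this set $\ln w(U_p)\ge N^2(\tau\ln2-C)$. It follows that

$$
\mathcal F_{N,L}-\mathcal F_1\ge\Big(\frac14-\frac1D-\frac1{2P}\Big)\ln\tau-C .
$$

For $D\ge5$ the bracket is positive, which proves Theorem 3. Some restriction on $\tau$ is therefore necessary in these dimensions. This argument gives no obstruction for $D=3$ or $D=4$, and we do not know whether the reduction holds there along the whole line of fixed points.

## References

[1] D. J. Gross and E. Witten, Phys. Rev. D 21 (1980) 446; S. R. Wadia, arXiv:1212.2906.

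[2] J. G. Russo, *Phases of unitary matrix models and lattice QCD2*, arXiv:2010.02950.

[3] J. G. Russo and M. Tierz, *Multiple phases in a generalized Gross-Witten-Wadia matrix model*, JHEP 09 (2020) 081.

[4] L. Santilli and M. Tierz, *Multiple phases and meromorphic deformations of unitary matrix models*, arXiv:2102.11305.

[5] J.-M. Drouffe and J.-B. Zuber, Phys. Rep. 102 (1983) 1.

[6] S. Chatterjee, Commun. Math. Phys. 366 (2019) 203; J. Jafarov, arXiv:1610.03821; H. Shen, R. Zhu and X. Zhu, Commun. Math. Phys. 400 (2023) 805; J. Borga, S. Cao and J. Shogren-Knaak, arXiv:2411.11676.

[7] T. Lemoine, *Universal dualities for Wilson loops in lattice Yang-Mills*, arXiv:2604.16252; *The heat-kernel master field on $\mathbb Z^d$ at strong coupling*, arXiv:2606.28945.

[8] D. Friedan, Commun. Math. Phys. 78 (1981) 353.

[9] S. Samuel, Phys. Lett. B 112 (1982) 237; Yu. M. Makeenko and M. I. Polikarpov, Nucl. Phys. B 205 (1982) 386.

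[10] M. Magee and M. de la Salle, arXiv:2409.03626; A. Dahlqvist, arXiv:2603.11374.

[11] N. Avni, I. Glazer, P. Keevash and N. Lifshitz, *Character estimates in compact Lie groups and $L^q$-mixing of word measures*, arXiv:2612.09211.

[12] F. Hiai and D. Petz, Ann. Inst. H. Poincaré Probab. Statist. 36 (2000) 71.

[13] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed., Oxford, 1995, Chapter I.

[14] A. M. Perelomov and V. S. Popov, Math. USSR Izv. 2 (1968) 1313.

[15] R. Rochberg and G. Weiss, Ann. of Math. 118 (1983) 315.

[16] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014, Section 3.2.

[17] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge, 2010, Sections 4.4 and 5.4.

[18] S. J. Szarek, *Metric entropy of homogeneous spaces*, Banach Center Publ. 43 (1998) 395.
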